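# The Price of a Point Estimate in PAC-Bayesian Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

McAllester's PAC-Bayesian theorem bounds the average error of a set $U$ of concepts consistent with $m$ examples by about $\ln(1/P(U))/m$. This paper determines what is lost when concepts have $d$ real parameters, $U$ is convex, and the average is replaced by a point estimate. For every prior and every parameterization, the Tukey median of the posterior satisfies the bound with leading coefficient $d$ in place of 1. In the worst case, no affine equivariant function of the posterior and no continuous rule for choosing a point of $U$ does better. Suppose also that $d\ge2$, the VC dimension is bounded, and the parameters classifying any one instance correctly form a convex set. Then the best coefficient for equivariant estimators is $\lfloor d/2\rfloor$, where the known depth argument gives $d+1$.

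## 1 INTRODUCTION

A learning algorithm that has found a large set of concepts fitting the data can predict with a random member of the set, or it can report one representative, such as a center. PAC-Bayesian theory began with a theorem of each kind. Shawe-Taylor and Williamson [19] bounded the error of the center of a consistent ball in a parameter space. McAllester [14] bounded the average error of any consistent set under any prior. He observed that his bound is the tighter one if the difference between a center and an average is set aside. This paper measures that difference.

Later work has sharpened the bound for averages and extended it to a single random draw from the posterior [2, 3]. Guarantees for a deterministic representative have generally used some relation between its error and the errors of its neighbors. The relation may come from a margin [13, 16], or it may be assumed outright, as in the analysis of sharpness-aware minimization [6]. For an arbitrary parameterization no such relation holds. A center can be wrong on instances that almost all of its neighbors classify correctly.

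We show that the median of a consistent convex set nevertheless has a guarantee under every prior, with the term $\ln(1/P(U))$ multiplied by the number $d$ of parameters. Two lower bounds show that this factor is necessary. The first covers every estimator that depends only on the posterior and commutes with affine changes of parameters, even when it is given the exact Bayesian posterior. The second covers every rule that chooses a point of $U$ continuously, even a rule designed for the prior. Under Gaussian and uniform priors, continuous rules still lose a factor of at least $(d-1)/2$. All of these factors are leading coefficients, for fixed $d$, as $P(U)\to0$.

The closest learning results are those of Gilad-Bachrach, Navot and Tishby [9] and Gilad-Bachrach and Burges [8], who compare the error of a deep concept with that of the posterior. For the Tukey median their argument requires a convex class, such as a class of linear classifiers. Under an arbitrary prior it gives the factor $d+1$. Our first theorem removes the assumption on the class and gives $d$. Our second keeps the assumption, adds bounded VC dimension, and gives $\lfloor d/2\rfloor$, which is also optimal for equivariant estimators.

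The closest geometric result is the greedy construction of weak $\epsilon$-nets by Alon, Bárány, Füredi and Kleitman [1]. Its basic form counts simplices and has exponent $d+1$. Other constructions have smaller exponents [18], but they choose their own points. Here the points must be taken from among the estimates that have large error. We obtain the exact exponent for this problem by replacing the count with a rank computation.

## 2 NOTATIONAL CONVENTIONS

Concepts are points of $\mathbb R^d$ and the prior $P$ is any Borel probability measure. We fix a target concept and a distribution on instances. The error rate $\epsilon(c)$ is the probability that $c$ disagrees with the target. The sample consists of $m$ IID instances, and $V$ is the set of concepts making no error on it. A set is *consistent* if it is contained in $V$. For $P(U)>0$, the posterior $P_U$ is $P$ conditioned on $U$, and $\epsilon(U)$ is the mean of $\epsilon(c)$ under $P_U$. A concept class is *convex* if, for each instance, the concepts classifying it correctly form a convex set.

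The instance space is standard Borel. Sets of concepts, losses and the error relation are Borel. The suprema over concepts in the proof of theorem 2 are then universally measurable. Throughout, $0<\delta<1$.

The *depth* of $c$ in $U$ is

$$h(c,U)=\inf\{P(U\cap H):\ H\text{ is a closed halfspace containing }c\}.$$

For $a>0$ the set $\{c:h(c,U)\ge a\}$ is compact and convex. By the centerpoint theorem [17], the maximum depth is at least $P(U)/(d+1)$. The *Tukey median* of $P_U$ is the centroid of the set of deepest points, taken in the affine hull of that set.

An *equivariant estimator* is a map from probability measures to points that commutes with invertible affine maps. The Tukey median is one. A *selection rule* assigns a point $\sigma(U)\in U$ to every convex body of positive prior mass, and may depend on the prior. Continuity of a rule refers to the Hausdorff metric.

## 3 TWO UPPER BOUNDS

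Each theorem in this section is preceded by the known result with which it should be compared.

**Preliminary Theorem 1** (McAllester [14]) *With probability at least $1-\delta$, every consistent $U$ with $P(U)>0$ satisfies*

$$\epsilon(U)\le\frac{\ln\frac1{P(U)}+\ln\frac1\delta+2\ln m+1}{m}.$$

For the version concerning single concepts, define

$$L(h)=d\ln\frac{15}{h}+2\ln\Big(2+\ln\frac1h\Big)+\ln\frac{11}{\delta}.$$

**Theorem 1** *For any prior, concept class and instance distribution, with probability at least $1-\delta$, every consistent convex $U$ and every $c$ with $h(c,U)>0$ satisfy*

$$\epsilon(c)\le\frac{L(h(c,U))}{m}.$$

*Similarly, consider any loss with values in $[0,1]$, with expected loss $\bar l$ and empirical loss $\hat l$. With probability at least $1-\delta$, every convex $U$ and every $c$ with $h(c,U)>0$ satisfy*

$$\bar l(c)\le\sup_{w\in U}\hat l(w)+\sqrt{\frac{L(h(c,U))}{2m}}+\frac1m.$$

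For the Tukey median we can substitute $h=P(U)/(d+1)$, and the leading term of $L$ becomes $d\ln(1/P(U))$.

We use two lemmas, both proved in section 5. The first shows in particular that a point of positive depth in a convex set belongs to that set.

**Sampling Lemma:** *Let $U$ be convex and let $h(c,U)\ge h>0$. Let $A$ consist of $N=\lfloor2(d+1)/h\rfloor$ independent draws from $P$. Then $c\in\mathrm{conv}(A\cap U)$ with probability at least $1/2$.*

**Piercing Lemma:** *Let $U_1,\dots,U_n$ be convex sets and let $c_1,\dots,c_n$ be points with $h(c_i,U_i)\ge h>0$. If $c_i\notin U_j$ whenever $i<j$, then $n\le4e(2e/h)^d$.*

To prove theorem 1, fix an integer $j\ge1$ and consider the pairs $(c,U)$ with $U$ convex and $e^{-j}<h(c,U)\le e^{1-j}$. Put

$$M_j=4e(2e^{j+1})^d,\qquad\delta_j=\frac{\delta}{j(j+1)}.$$

Since $4e<11$ and $2e^2<15$, each such pair has $\ln(M_j/\delta_j)\le L(h(c,U))$.

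Call a pair bad if $\epsilon(c)>\ln(M_j/\delta_j)/m$. Start with $F$ empty. While some bad pair has $U\cap F=\emptyset$, add its point $c$ to $F$. By the piercing lemma this stops with $|F|\le M_j$.

The set $F$ depends on the instance distribution but not on the sample. Each of its members is consistent with probability at most $\delta_j/M_j$. So, with probability at least $1-\delta_j$, no member of $F$ is consistent. The set $U$ of every bad pair meets $F$, so none of these sets is consistent either. Since $\sum_j\delta_j=\delta$, the first claim follows.

For the second claim, run the same process on all pairs in the $j$th range of depths. At each step choose, among the pairs with $U\cap F=\emptyset$, one whose value $\bar l(c)$ is within $1/m$ of the supremum. Again $|F|\le M_j$. For any pair $(c,U)$, the first chosen point $c'$ lying in $U$ satisfies $\bar l(c)\le\bar l(c')+1/m$. By Hoeffding's inequality and the union bound, with probability at least $1-\delta_j$ all $c'\in F$ satisfy

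$$\bar l(c')\le\hat l(c')+\sqrt{\frac{\ln(M_j/\delta_j)}{2m}}.$$

Summing over $j$ completes the proof.

When $P$ has a density, the coefficient $d$ is also attained by a continuous selection rule. Let $\sigma(U)$ be the mean of $c$ under the Lebesgue density proportional to

$$\max\Big(0,\ h(c,U)-\frac{P(U)}{2d+2}\Big).$$

This function vanishes outside $U$, is continuous in $c$, and is positive at the median, so it can be normalized. Convexity of the depth regions gives $h(\sigma(U),U)\ge P(U)/(2d+2)$. The rule is continuous because $|h(c,U)-h(c,U')|\le P(U\triangle U')$, which tends to zero as the convex body $U'$ tends to $U$.

We now turn to convex classes. If $c$ errs on an instance, it lies outside the convex set of correct concepts. By separation, concepts of $U$ of total mass at least $h(c,U)$ err with it. Averaging over instances gives the following form of the argument in [8, 9].

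**Preliminary Theorem 2** *In a convex class, if $h(c,U)>0$ then*

$$\epsilon(c)\le\frac{P(U)}{h(c,U)}\,\epsilon(U).$$

*In particular, the Tukey median has error at most $(d+1)\epsilon(U)$.*

**Theorem 2** *Let $d\ge2$ and $\eta>0$. For every $D$ there is a constant $C=C(d,D,\eta)$ with the following property. For any prior, any convex class of VC dimension at most $D$, and any instance distribution, with probability at least $1-\delta$ every $c$ with $h(c,V)>0$ satisfies*

$$\epsilon(c)\le(1+\eta)\,\frac{\lfloor d/2\rfloor\ln\frac1{h(c,V)}+\ln\frac C\delta}{m}.$$

Depth increases with the set, so this applies to the median of any consistent $U$, with $P(U)/(d+1)$ in place of $h(c,V)$. For $d=2$ and $d=3$ the median therefore has the same leading coefficient as the average.

The proof covers the relevant concepts by a small number of simplices, in each of which all errors fall in one small set of instances. As in [5], the exponent comes from the face numbers of polytopes.

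Put $k=\lfloor d/2\rfloor$ and fix $\lambda>0$. Call a concept bad if its error exceeds $\lambda/m$. Let $\Delta$ be the convex hull of at most $d+1$ concepts, none of them bad. We claim that

$$\Pr(\Delta\text{ contains a consistent bad concept})\le2e^{1-\lambda}\big((d+1)(\lambda+1)^2\big)^D.\tag{1}$$

Let $G$ be the set of instances on which some vertex of $\Delta$ errs. Its probability is at most $(d+1)\lambda/m$. By convexity of the class, concepts in $\Delta$ err only on $G$.

We use a long second sample, as in [12]. Put $R=\lceil\lambda\rceil+1$ and extend the sample to $Rm$ instances. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, given the event in (1), with probability at least $1/2$ some concept in $\Delta$ errs on none of the first $m$ instances and on at least $s=\lfloor(R-1)\lambda\rfloor$ of the others.

Now permute the $Rm$ instances at random. A fixed pattern with at least $s$ errors avoids the first $m$ positions with probability at most

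$$(1-1/R)^s\le e^{-\lambda+(\lambda+1)/R}\le e^{1-\lambda}.$$

If $Y$ of the instances lie in $G$, Sauer's lemma bounds the number of patterns by $\sum_{i\le D}\binom Yi$. The variable $Y$ is binomial with mean $\mu\le(d+1)\lambda(\lambda+2)$, and $E\binom Yi\le\mu^i$. The expected number of patterns is thus at most $(1+\mu)^D\le((d+1)(\lambda+1)^2)^D$. This proves (1).

Next, the convex hull of at most $N$ points is covered by at most $2N^k$ hulls of subsets of size at most $d+1$. This is immediate if there are at most $d+1$ points. Otherwise, perturb the points into general position. By the upper bound theorem [15], their hull has at most $2N^k$ facets, and each facet is a simplex. Joining one of the points to every facet covers the hull. Let the perturbation tend to zero along a sequence on which the list of facets is constant. The limiting simplices cover the original hull.

Fix a list $A$ of $N$ concepts. The probability that a bad member of $A$ is consistent is at most $Ne^{-\lambda}$. Cover the hull of the other members as above and apply (1) to each simplex. Since $V$ is convex, $k\ge1$ and $4e+1<12$, we obtain

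$$\Pr(\mathrm{conv}(A\cap V)\text{ contains a bad concept})\le12N^k(d+1)^D(\lambda+1)^{2D}e^{-\lambda}.\tag{2}$$

Finally, fix $j\ge1$ and draw $A$ from $P$, independently of the sample, with $N=\lfloor2(d+1)e^j\rfloor$. If some bad concept has depth greater than $e^{-j}$ in $V$, the sampling lemma puts it in $\mathrm{conv}(A\cap V)$ with probability at least $1/2$. The probability that such a concept exists is therefore at most twice the right side of (2).

Take $\lambda=(1+\eta)(k(j-1)+\ln(C/\delta))$ with $C\ge1$. This probability is then at most

$$\frac\delta C\cdot24\,(2e(d+1))^k(d+1)^D(\lambda+1)^{2D}e^{-\eta\lambda/(1+\eta)}.$$

Since $j\le\lambda+1$, the quantity $j(j+1)(\lambda+1)^{2D}e^{-\eta\lambda/(1+\eta)}$ is bounded in terms of $D$ and $\eta$ alone. A suitable $C(d,D,\eta)$ thus makes the probability at most $\delta/(j(j+1))$. Sum over $j$, and for each $c$ use the $j$ with $e^{-j}<h(c,V)\le e^{1-j}$. This proves theorem 2.

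## 4 TWO LOWER BOUNDS

The first lower bound matches both theorems above.

**Theorem 3** *Let $d\ge2$ and let $k$ be either $d$ or $\lfloor d/2\rfloor$. For all sufficiently large $N$ and all $m\ge N\ln N$, there are a prior, a class of VC dimension at most $d+2$ containing the target, and an instance distribution, such that the following holds with probability at least $1/(3\sqrt k)$. There is a consistent convex $U$ with $P(U)=P(V)=k/N$, and every equivariant estimator maps the posterior $P_U=P_V$ to a concept $c$ with*

$$\epsilon(c)=k\,\epsilon(U)=\frac{k\ln\frac1{P(U)}}{m}.$$

*When $k=\lfloor d/2\rfloor$ the class is convex.*

Fix $\delta<1/(3\sqrt k)$ and let $N$ grow. It follows that no equivariant estimator improves either leading coefficient, even if the numerator may contain an arbitrary additive function of $d$, $D$ and $\delta$. Searching for a better set does not help, since $U$ already carries all the consistent mass.

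In both constructions the prior is uniform on a set $A$ of $N$ points, any $d+1$ of which are affinely independent. For a $k$-element set $T\subset A$, let $b_T$ be its barycenter. For each $a\in A$ there is an instance $x_a$ of probability $p=\ln(N/k)/m$. The remaining probability goes to an instance on which no concept errs. We specify concepts by their errors, which amounts to letting the target reject every instance.

For $k=d$, choose $A$ so that the affine hull of each $T$ contains no $b_{T'}$ with $T'\ne T$. A generic $A$ has this property. Each violation is a polynomial equation, and moving a point of $T'\setminus T$ shows that it is not an identity. Let the concepts erring on $x_a$ be $a$ itself and the points $b_T$ with $a\in T$. Any concept that is neither in $A$ nor a barycenter can serve as the target. No concept errs on more than $d$ instances, so the VC dimension is at most $d$.

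For $k=\lfloor d/2\rfloor$, place $A$ on the curve $(s,s^2,\dots,s^d)$. Let the concepts correct on $x_a$ be those in $\mathrm{conv}(A\setminus\{a\})$. This class is convex. By Radon's theorem some point lies in the hulls of two disjoint subsets of $A$. That point never errs and serves as the target. By Carathéodory's theorem a concept in $\mathrm{conv}(A)$ errs on at most $d+1$ instances, while any other concept errs on every $x_a$. So the VC dimension is at most $d+2$.

Suppose that $T$ has curve parameters $s_1,\dots,s_k$. The polynomial $\prod_i(s-s_i)^2$ has degree at most $d$, so it defines an affine function that is zero on $T$ and positive on $A\setminus T$. Any representation of $b_T$ as a convex combination of $A$ therefore uses only $T$. By affine independence it uses all of $T$. Applying the same argument to $(s-s_1)^2$ shows that $a\notin\mathrm{conv}(A\setminus\{a\})$.

In both constructions, then, $a$ errs exactly on $x_a$, and $b_T$ errs exactly on the $x_a$ with $a\in T$. Moreover $\mathrm{conv}(T)$ is consistent whenever the sample omits those $k$ instances.

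Let $Z$ be the number of instances $x_a$ omitted from the sample. Its $r$th factorial moment is

$$N(N-1)\cdots(N-r+1)(1-rp)^m.$$

Since $mp^2\le(\ln N)/N$, this tends to $k^r$ uniformly in $m$. So $Z$ is asymptotically Poisson with mean $k$, and

$$\Pr(Z=k)\longrightarrow\frac{k^ke^{-k}}{k!}\ge\frac1{e\sqrt k}>\frac1{3\sqrt k}.$$

When $Z=k$, let $T=A\cap V$ and $U=\mathrm{conv}(T)$. The posterior is uniform on $T$. An equivariant estimate must be fixed by every invertible affine map that permutes $T$. These maps include all permutations of the vertices and the reflection in their affine hull, so the estimate is $b_T$. We have $\epsilon(b_T)=kp$ and $\epsilon(U)=p$, which proves theorem 3.

That proof uses atoms and symmetry. The next theorem needs neither. It concerns bounds that hold simultaneously for all consistent convex sets, as those of section 3 do. Its proof uses fixed point arguments, and topological methods of this kind have also given lower bounds for replicable learning [4].

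**Theorem 4** *Let $d\ge2$. There is a prior with a density and bounded support for which the following holds with $\kappa=d$. Let $\sigma$ be any continuous selection rule and let $0<\eta<\kappa$. There are arbitrarily small $v>0$ such that, for every $m\ge\ln^2(1/v)$, some concept class containing the target and some instance distribution have this property: with probability at least $1-v$, some consistent convex body $U$ satisfies*

$$P(U)\ge v\qquad\text{and}\qquad\epsilon(\sigma(U))=\frac{(\kappa-\eta)\ln\frac1v}{m}.$$

*The same holds with $\kappa=(d-1)/2$ for every prior whose density is bounded below by a positive constant on some ball.*

Taking $m=\lceil\ln^2(1/v)\rceil$ shows that an additive $O(\ln m)$ in the numerator cannot absorb the loss.

It suffices to find, for arbitrarily small $v$, convex bodies $U_1,\dots,U_n$ with

$$n\ge v^{-\kappa+\eta/2},\qquad P(U_i)\ge v,\qquad\sigma(U_i)\notin U_j\ \text{ for }i\ne j.\tag{3}$$

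Indeed, put $\epsilon=(\kappa-\eta)\ln(1/v)/m$. Let an instance be a random subset of $\{1,\dots,n\}$ containing each index independently with probability $\epsilon$. Let $\sigma(U_i)$ err on the instances containing $i$, and let all other concepts be always correct. The sets $U_i$ are then consistent independently of one another. For small $v$, each is consistent with probability

$$(1-\epsilon)^m\ge e^{-m\epsilon-m\epsilon^2}\ge e^{-\kappa^2}v^{\kappa-\eta}.$$

The probability that none is consistent is at most $\exp(-e^{-\kappa^2}v^{-\eta/2})$, which is less than $v$ when $v$ is small.

We now construct the prior for $\kappa=d$. For each $j\ge1$, take a generic set $A$ of $N=2^jd$ points in the unit cube, as in the first construction of theorem 3. For a $d$-element subset $T$, extend its barycentric coordinates to $\mathbb R^d$ by orthogonal projection onto its affine hull. Choose $0<\rho<1$ so small that both of the following hold.

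- The distance from $b_T$ to $\mathrm{conv}(T')$ exceeds $2\rho$ whenever $T\ne T'$.
- Every barycentric coordinate changes by less than $1/d$ over a distance $\rho$.

Let $B$ be the closed unit ball and let $P_j$ be the average of the uniform distributions on the balls $a+\rho B$ for $a\in A$. The prior is

$$P=\sum_{j\ge1}\frac{P_j}{j(j+1)}.$$

It does not depend on $\sigma$.

Fix $j$, put $v=1/(j(j+1)N)$, and fix $T=\{a_1,\dots,a_d\}$. For a probability vector $z=(z_1,\dots,z_d)$, put $y=\sum_iz_ia_i$ and

$$U_z=\mathrm{conv}\{\,y+\min(1,dz_i)(a_i-y):\ 1\le i\le d\,\}+\rho B.$$

This body depends continuously on $z$ and lies in $\mathrm{conv}(T)+\rho B$. Some $z_i$ is at least $1/d$, so $U_z$ contains $a_i+\rho B$ and $P(U_z)\ge v$.

Let $f_i(z)$ be the $i$th barycentric coordinate of $\sigma(U_z)$. These functions are continuous and sum to 1. If $z_i=0$, every point of the hull defining $U_z$ has $i$th coordinate zero, and hence $f_i(z)<1/d$. So every $z$ lies in one of the closed sets $\{f_i\ge1/d\}$ for an index $i$ with $z_i>0$.

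The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets covering a simplex in this way have a common point. At that point every $f_i$ equals $1/d$, so $\sigma(U_z)$ is within $\rho$ of $b_T$. Call this body $U_T$. By the choice of $\rho$, we have $\sigma(U_T)\notin U_{T'}$ for $T\ne T'$. The number of bodies is

$$\binom Nd\ge2^{jd}=v^{-d+o(1)}\qquad(j\to\infty).$$

This gives (3).

For the last claim of the theorem, rescale so that the density is bounded below on $3B$. For small $s>0$, a maximal set of unit vectors $u_1,\dots,u_n$ at mutual distances at least $3\sqrt s$ has $n=\Omega(s^{-(d-1)/2})$. Let $E_i$ be the ellipsoid centered at the origin with semi-axis $s$ along $u_i$ and all other semi-axes 1.

The continuous map $y\mapsto u_i+y-\sigma(y+E_i)$ sends $u_i+E_i$ into itself. By Brouwer's theorem it has a fixed point $y_i$. The body $U_i=y_i+E_i$ then has $\sigma(U_i)=u_i$. It lies in $u_i+2E_i\subset3B$, so $P(U_i)\ge v$ with $v$ a constant multiple of $s$. Every $w\in U_i$ has $\langle u_i,w\rangle\ge1-2s$, whereas $\langle u_i,u_j\rangle\le1-9s/2$ for $j\ne i$. This gives (3) with $\kappa=(d-1)/2$ and completes the proof.

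The posterior mean does much worse than the median. For $d\ge2$, put mass $1/2$ at the origin and mass $1/(2n)$ at each of $n$ distinct unit vectors $a_i$. The segment from 0 to $a_i$ has mass greater than $1/2$. Its posterior mean $a_i/(n+1)$ lies on no other segment. Use the instances defined after (3), with any $\epsilon<1$ and with $n$ much larger than $(1-\epsilon)^{-m}$. With high probability some segment is consistent, and its mean has error $\epsilon$. So the mean has no nontrivial bound in terms of $P(U)$, $m$, $d$ and $\delta$ that is valid for all priors and classes.

## 5 THE SAMPLING AND PIERCING LEMMAS

The sampling lemma is essentially a result of Hayakawa, Lyons and Oberhauser [11]. We give a short leave-one-out proof in the manner of [7].

Draw $a_1,\dots,a_{N+1}$ independently from $P$. For a set $I$ of indices, let $r(I)$ be the distance from $c$ to $\mathrm{conv}\{a_i:i\in I,\ a_i\in U\}$, with $r(I)=\infty$ if this hull is empty. Call an index essential if deleting it from $\{1,\dots,N+1\}$ strictly increases $r$. By Carathéodory's theorem, applied to the nearest point, at most $d+1$ indices are essential. By symmetry, the last index is essential with probability at most $(d+1)/(N+1)\le h/2$.

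Now condition on the first $N$ draws and suppose that their value of $r$ is positive. If it is infinite, the last index is essential whenever $a_{N+1}\in U$, which has probability at least $h$. Otherwise let $z\ne c$ be the nearest point of their hull. With probability at least $h$, we have $a_{N+1}\in U$ and $\langle a_{N+1}-c,z-c\rangle\le0$. In that event $\langle a_{N+1}-z,z-c\rangle<0$. Moving from $z$ toward $a_{N+1}$ then decreases the distance to $c$, so the last index is essential. Hence

$$h\cdot\Pr\big(r(\{1,\dots,N\})>0\big)\le h/2,$$

which proves the sampling lemma.

We now prove the piercing lemma. The main ingredient is that, modulo 2, membership in a simplex is a sum of terms depending on single facets. This fact also underlies Gromov's work on heavily covered points [10].

Let $N=\lfloor2(d+1)/h\rfloor$. By the sampling lemma and averaging, there is one list $a_1,\dots,a_N$ such that, for at least $n/2$ indices $i$, the point $c_i$ lies in the hull of the listed points belonging to $U_i$. Keep only these indices. For each, Carathéodory's theorem gives $T_i\subset\{1,\dots,N\}$ with $|T_i|\le d+1$ and

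$$c_i\in\Delta_i:=\mathrm{conv}\{a_l:l\in T_i\}\subset U_i.$$

For $i<j$ we have $c_i\notin\Delta_j$. In particular the sets $T_i$ are distinct, so at most $\sum_{r\le d}\binom Nr$ of them have size at most $d$. Let $I$ be the set of kept indices with $|T_i|=d+1$. We show that $|I|\le\binom Nd$.

For each $i\in I$ we make a separate small perturbation of the list, with the following properties.

1. The point $c_i$ is interior to the perturbed $\Delta_i$.
2. The point $c_i$ is outside the perturbed $\Delta_j$ for every $j\in I$ with $j>i$.
3. The $N$ perturbed points, together with $c_i$, are in general position.

To obtain the first property, approximate the weights representing $c_i$ by positive weights, and perturb the vertices of $\Delta_i$ to be affinely independent. Then translate them slightly so that the new weighted average is $c_i$. The second property survives all small perturbations because the $\Delta_j$ are compact. Both properties are open conditions, so a further generic perturbation gives the third.

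Choose a ray from $c_i$ that lies in none of the hyperplanes spanned by $c_i$ and $d-1$ of the perturbed points. For a $d$-element set $F$ of indices, let $X_{iF}$ be 1 if this ray meets the hull of the corresponding perturbed points, and 0 otherwise. Let $Y_{Fj}$ be 1 if $F\subset T_j$, and 0 otherwise.

The ray meets exactly one facet of a simplex containing $c_i$. It meets zero or two facets of any other simplex spanned by the perturbed points. Therefore, modulo 2,

$$\sum_FX_{iF}Y_{Fj}=\begin{cases}1&\text{if }j=i,\\0&\text{if }j>i.\end{cases}$$

So the $|I|\times|I|$ matrix $XY$ is triangular with unit diagonal over the field of two elements. Its rank is $|I|$, while $X$ has only $\binom Nd$ columns. Hence $|I|\le\binom Nd$.

Adding the two counts gives

$$\frac n2\le2\sum_{r\le d}\binom Nr\le2\Big(\frac{eN}{d}\Big)^d\le2\Big(1+\frac1d\Big)^d\Big(\frac{2e}{h}\Big)^d\le2e\Big(\frac{2e}{h}\Big)^d.$$

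This proves the piercing lemma.

## 6 DISCUSSION

For convex sets under arbitrary priors, the averaging in McAllester's theorem is worth exactly a factor of $d$ in the leading term when compared with equivariant or continuous point estimates. For convex classes of bounded VC dimension, it is worth a factor of $\lfloor d/2\rfloor$ against equivariant estimates. Neither loss can be reduced within these families of estimators.

Some restriction on the estimator is needed. For $d\ge3$, Rubin [18] shows that a prior uniform on a finite set admits $O(v^{-\alpha_d})$ points meeting every convex set of mass at least $v$, where $\alpha_d<d$. Selecting such a point and applying the union bound gives coefficient $\alpha_d$. This rule consults the prior outside $U$ and jumps as $U$ varies. We do not determine the best coefficient for unrestricted rules.

Two questions about convex classes remain open. Without a bound on the VC dimension, our results place the coefficient for equivariant estimators between $\lfloor d/2\rfloor$ and $d$. Also, the convex class in theorem 3 is not a class of linear classifiers. For linear classifiers theorem 2 gives $\lfloor d/2\rfloor$, but the true coefficient of the median may be smaller.

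## References

[1] N. Alon, I. Bárány, Z. Füredi, and D. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1, 1992.

[2] G. Blanchard and F. Fleuret. Occam's hammer. In *Conference on Learning Theory*, 2007.

[3] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[4] Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. In *Symposium on Foundations of Computer Science*, 2023.

[5] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4, 1989.

[6] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *International Conference on Learning Representations*, 2021.

[7] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25, 2001.

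[8] R. Gilad-Bachrach and C. Burges. Classifier selection using the predicate depth. *Journal of Machine Learning Research*, 14, 2013.

[9] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *Conference on Learning Theory*, 2004.

[10] M. Gromov. Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis*, 20, 2010.

[11] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 2023.

[12] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete and Computational Geometry*, 7, 1992.

[13] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems*, 2002.

[14] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

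[15] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

[16] B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *International Conference on Learning Representations*, 2018.

[17] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

[18] N. Rubin. Stronger bounds for weak epsilon-nets in higher dimensions. In *Symposium on Theory of Computing*, 2021.

[19] J. Shawe-Taylor and R. Williamson. A PAC analysis of a Bayesian estimator. In *Conference on Computational Learning Theory*, 1997.
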